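# Almost Sure Well-Posedness of Strongly Convex Optimization-Based Controllers with Bounded Multipliers, and Its Failure Under Smooth Disturbances

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A feedback defined by a quadratic program (QP) need not be Lipschitz, and the closed loop can then have several solutions. This paper asks whether such behavior is exceptional. We consider strongly convex programs with $C^{1,1}$ data and locally bounded Lagrange multipliers, acting on locally Lipschitz control-affine plants. No rank condition is imposed, and constraints may vanish.**

**The main result is that, for almost every initial state and almost every input disturbance given by a Brownian path with Gaussian initial value, the closed loop has exactly one solution. This solution is differentiable in the initial state, and sample-and-hold implementations converge to it at first order. If the disturbance is added to all state equations, every initial state is covered. A case study shows that smooth disturbances cannot replace rough ones. For each finite $r\ge2$ there is a strictly feasible, time-varying QP with $C^r$ coefficients whose closed loop has uncountably many solutions for every small initial state and every disturbance that is small in a suitable $C^N$ norm.**

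## I. INTRODUCTION

Robots are routinely controlled by solving a convex program at each instant, with stability, safety and actuator limits written as constraints. The analysis of these controllers usually assumes that the minimizer is locally Lipschitz in the state. That assumption makes the trajectory unique, bounds the effect of measurement errors, and ensures that a digital implementation approximates the continuous one.

The assumption can fail. Morris, Powell and Ames [17] observed that Robinson's example [18] refutes the Lipschitz theorem of [16]. They also showed that the constraint imposed by a control Lyapunov function (CLF) vanishes at the target and can make the controller discontinuous there. Mestres, Allibhoy and Cortés [15] later used Robinson's program to build a closed loop with two solutions from one initial state. Under Slater's condition alone, they obtain uniqueness only in special cases. An alternative is to replace the controller by a more conservative Lipschitz one [1].

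This leaves open whether the unmodified controller has a well-defined closed loop in typical circumstances. We show that the answer depends on the roughness of the disturbance.

Theorem 1 treats strongly convex programs with $C^{1,1}$ data and locally bounded multipliers. Under a Brownian input disturbance of any positive intensity, the three consequences of Lipschitz continuity listed above hold almost surely, from almost every initial state. The disturbance is a continuous function, not white noise. The plant need not be controllable.

One might explain this by saying that non-uniqueness requires a coincidence, which any perturbation would destroy. Theorem 2 shows that this explanation is wrong. It gives a time-varying, minimum-norm QP with four constraints and finitely smooth coefficients for which non-uniqueness persists on an open set of initial states and smooth disturbances.

## II. BACKGROUND

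Let $\xi=(t,x)$ range over an open set $\Omega\subset\mathbb R^{1+m}$. The controller $k(\xi)$ is the minimizer of

$$
\mathcal P(\xi)=\begin{cases}\operatorname{argmin}_{u\in\mathbb R^n} & J(u,\xi)\\ \text{subject to} & \varphi_i(u,\xi)\le0,\quad \psi_i(u,\xi)=0,\end{cases}\tag{1}
$$

with finitely many constraints. We write $\mathcal L(u,\lambda,\xi)$ for the Lagrangian, where $\lambda$ collects all multipliers. On a horizon $[0,T]$, we consider the closed loops

$$\dot x=f(t,x)+g(t,x)\big(k(t,x)+d(t)\big),\tag{2}$$

$$\dot x=f(t,x)+g(t,x)k(t,x)+d(t).\tag{3}$$

For continuous $k$ and $d$, these are ordinary differential equations in the classical sense.

### A. Literature on Non-Lipschitz Closed Loops

The minimizer is differentiable under linear independence and strict complementarity [10]. It is locally Lipschitz under the Mangasarian–Fromovitz and constant rank conditions [14]. Without a rank condition, the standard estimate is Hölder continuity with exponent $1/2$ [21].

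General theories of rough vector fields do not apply directly. The DiPerna–Lions theory [9], [7] needs a bound on the divergence, which Robinson's example lacks. Its stochastic counterpart [5] assumes bounds on the law of the solution. Regularization by noise [8], [4], [11] has been extended to disturbances that are functions [6], [12]. For a Brownian $d$ in (3), however, those results require a Hölder exponent above $2/3$. Gerencsér [12] also notes that Girsanov's theorem is in general unavailable for sufficiently regular noise.

Our proof borrows two ideas. The first is to control differences of trajectories by a maximal function [7], [5]. The second is to establish a property along a reference process and transfer it by a change of measure, as in [4], [11]. The new step is that the optimality conditions make this change of measure possible in closed loop.

### B. Additional Definitions

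Fix $\sigma>0$. Let $\gamma$ be the law on $C[0,T]$ of

$$d(t)=\sigma(w_0+W_t),\tag{4}$$

where $W$ is a standard Brownian motion and $w_0$ is an independent standard Gaussian vector. The null sets of $\gamma$ are unchanged by adding a fixed Lipschitz signal. They are also the null sets of a stationary Ornstein–Uhlenbeck process with the same intensity. Every ball in the uniform norm has positive measure, so statements about almost every $d$ include arbitrarily small disturbances.

Write $F(t,x)$ for the right side of (2) or (3). The closed loop is *well-posed at* $(x_0,d)$ if W1 holds and, for each $T_1>0$ in the domain of the solution, there are $C,\delta>0$ for which W2–W4 hold on $[0,T_1]$.

**W1)** There is exactly one maximal solution $x$ with $x(0)=x_0$. It is defined on $[0,T]$ unless its graph leaves every compact subset of $\Omega$.

**W2)** Let $y$ solve the equation with $k(t,y)$ replaced by $k((t,y)+e(t))$ and with $\rho(t)$ added to the right side. If $\Delta=|y(0)-x_0|+\|e\|_\infty+\|\rho\|_{L^1}\le\delta$, then $\|y-x\|_\infty\le C\Delta$.

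**W3)** The sample-and-hold solution from $x_0$ with period $h\le\delta$ exists and stays within $Ch$ of $x$.

**W4)** The derivative $D_xF(t,x(t))$ exists for almost every $t$ and is integrable. If $\dot\Phi=D_xF(t,x(t))\Phi$ and $\Phi(0)=I$, then all solutions $y$ with $y(0)=x_0+\zeta$ satisfy $\|y-x-\Phi\zeta\|_\infty=o(|\zeta|)$.

We use the following hypotheses.

**H1)** The functions $J,\varphi_i,\psi_i$ have locally Lipschitz gradients on $\mathbb R^n\times\Omega$. In the variable $u$, each $\varphi_i$ is convex, each $\psi_i$ is affine, and $J$ is strongly convex, locally uniformly in $\xi$.

**H2)** For each $\xi\in\Omega$ there is a Karush–Kuhn–Tucker (KKT) point $(k(\xi),\lambda(\xi))$, and $\lambda$ can be chosen locally bounded.

**H3)** The maps $f$ and $g$ are locally Lipschitz on $\Omega$.

## III. APPLICATION TO CONTROL LYAPUNOV FUNCTIONS

Suppose that H1 holds and there are no equality constraints. At a KKT point, $k$ minimizes the Lagrangian. Hence every feasible $\hat u$ satisfies

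$$\sum_i\lambda_i\,\big(-\varphi_i(\hat u,\xi)\big)\le J(\hat u,\xi)-J(k,\xi).\tag{5}$$

Slater's condition provides multipliers, and (5) bounds them locally. Thus H2 holds for every strictly feasible CLF or barrier function QP, however its active constraints depend on one another.

H2 also allows vanishing constraints. Let $J=\frac12|u|^2$, and let $\eta$ be the tracking error. Suppose that some $\hat u=O(|\eta|)$ satisfies every constraint with margin at least $c|\eta|^2$, where $c>0$. Then (5) bounds the multipliers for $\eta\neq0$, and $u=0$, $\lambda=0$ is a KKT point at $\eta=0$. This covers the CLF program [17, (22)] whenever a linear feedback meets its decay rate strictly. Near the target, it also covers that program with further inequalities that are strictly satisfied there.

## IV. WELL-POSEDNESS UNDER ALMOST EVERY DISTURBANCE

This section proves the main theorem. The letter $C$ denotes constants that may change from line to line.

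### A. Properties of Solutions to Nonlinear Programs

Call a bounded map $k$ on $\mathbb R^{1+m}$ *dominated* if there are a bounded Borel map $p:\mathbb R^{1+m}\to\mathbb R^{1+m}$ and a constant $C$ such that, for all $\xi,\xi'$,

$$|k(\xi')-k(\xi)|^2\le\big(p(\xi')-p(\xi)\big)\cdot(\xi'-\xi)+C|\xi'-\xi|^2.\tag{6}$$

Dominated maps are uniformly continuous. Bounded Lipschitz maps are dominated, and so are finite sums of dominated maps.

*Proposition 1:* Assume H1–H3, and let $\chi$ be a Lipschitz function with compact support in $\Omega$. Then $\chi k$ and $\chi(f+gk)$, extended by zero, are dominated.

*Proof:* We begin with the classical estimate behind semiconvexity of the value function (cf. [3]). Work on a closed ball $B\subset\Omega$ where the modulus of strong convexity is $\mu$. The set of KKT points is closed, so the multiplier of least norm is a bounded Borel function on $B$. Use this multiplier. Stationarity gives $\mu|k|\le|\nabla_u\mathcal L(0,\lambda,\xi)|$, so $k$ is bounded on $B$. Let $M$ be a Lipschitz constant of $\nabla\mathcal L$ in $(u,\xi)$ over these bounded ranges.

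Let $J^*$ be the optimal value and put $q(\xi)=\nabla_\xi\mathcal L(k(\xi),\lambda(\xi),\xi)$. Primes denote values at $\xi'$, and $\Delta k=k'-k$, with similar notation for other quantities. Feasibility of $k'$ and strong convexity give

$$J^*(\xi')\ge\mathcal L(k',\lambda,\xi'),\qquad J^*(\xi)\le\mathcal L(k',\lambda,\xi)-\tfrac\mu2|\Delta k|^2.$$

Therefore

$$J^*(\xi')-J^*(\xi)\ge q\cdot\Delta\xi-M|\Delta\xi|\big(|\Delta k|+|\Delta\xi|\big)+\tfrac\mu2|\Delta k|^2.$$

Add the same inequality with $\xi$ and $\xi'$ exchanged. Young's inequality then gives (6) on $B$, with $p=2q/\mu$.

Next suppose that $\chi$ is supported in the interior of $B$. For $\xi,\xi'\in B$,

$$|\Delta(\chi k)|^2\le2\chi^2\,\Delta p\cdot\Delta\xi+C|\Delta\xi|^2\le\Delta(2\chi^2p)\cdot\Delta\xi+C|\Delta\xi|^2.$$

If $\xi'\notin B$, then $|\chi(\xi)|\le C|\Delta\xi|$, and the outer inequality still holds. So $\chi k$ is dominated. A partition of unity handles general $\chi$. Applying this to each entry of $\chi g$ handles $\chi gk$. ∎

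For a dominated map, define the pointwise Lipschitz constant

$$L(a)=\sup_{b\ne a}\frac{|k(b)-k(a)|}{|b-a|}\in[0,\infty].$$

The next proposition adapts standard estimates for monotone maps [2].

*Proposition 2:* If $k$ is dominated, then every ball $B$ of radius $r$ satisfies

$$\frac1{|B|}\int_BL\le C\,(1+r^{-1/2}).\tag{7}$$

*Proof:* Put $\Theta(\xi)=p(\xi)+C\xi$ and $D(a,b)=(\Theta(b)-\Theta(a))\cdot(b-a)$. By (6), $D(a,b)\ge|k(b)-k(a)|^2$. Thus $\Theta$ is monotone, and $\nu=\operatorname{div}\Theta$ is a nonnegative measure. Testing $\nu$ against $\frac12(R^2-|z-a|^2)_+$ gives

$$\int_{B(a,R)}D(a,z)\,dz=\tfrac12\int_{B(a,R)}(R^2-|z-a|^2)\,d\nu(z).\tag{8}$$

Since $p$ is bounded, (8) implies $\nu(B(a,R))\le C(R^m+R^{m+1})$.

Let $c=(a+b)/2$ and $R=|b-a|$. For $z=c+\zeta$,

$$D(a,z)+D(b,z)=\tfrac12D(a,b)+2D(c,z)+\big(2\Theta(c)-\Theta(a)-\Theta(b)\big)\cdot\zeta.$$

Average over $|\zeta|<R$. The last term averages to zero, and $D\ge0$. Applying (8) on $B(a,2R)$ and $B(b,2R)$ yields

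$$D(a,b)\le CR^{1-m}\,\nu(B(a,3R))\le CR^2\,\mathcal M\nu(a),$$

where $\mathcal M$ is the Hardy–Littlewood maximal operator. Hence $L^2\le C\mathcal M\nu$.

On $B$, we have $\mathcal M\nu\le\mathcal M(\nu|_{2B})+C(1+1/r)$. The weak type $(1,1)$ inequality gives

$$\int_B\big(\mathcal M(\nu|_{2B})\big)^{1/2}\le C\big(|B|\,\nu(2B)\big)^{1/2},$$

and (7) follows. ∎

Although $L$ is locally integrable, feedback can concentrate trajectories where it is large. We show next that Brownian disturbances prevent this.

### B. From the Open Loop to the Closed Loop

In this subsection $f,g$ are bounded and globally Lipschitz, and $k$ is dominated. For a continuous input $v$, let $X[v]$ solve

$$\dot x=f(t,x)+g(t,x)v(t),\qquad x(0)=x_0.$$

We use two facts about relative entropy $\mathrm H$. First, its sublevel sets are weakly compact and consist of absolutely continuous measures. Second, let $U$ be an adapted, absolutely continuous process with $U_0=0$. Then the law of $W+U$ has entropy at most $\frac12\mathbb E\int|\dot U|^2dt$ relative to Wiener measure [13, Prop. 1].

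*Proposition 3:* Fix $x_0$ and a Borel set $\mathcal G\subset C[0,T]$ with $\gamma(\mathcal G)=1$. For $\gamma$-almost every $d$, equation (2) has a solution of the form $X[v]$ with $v\in\mathcal G$.

*Proof:* Let $k_\epsilon,p_\epsilon$ be mollifications of $k,p$ by the same nonnegative kernel. Jensen's inequality preserves (6). Letting $\xi'\to\xi$ gives, for every vector $V$,

$$|Dk_\epsilon V|^2\le V\cdot Dp_\epsilon V+C|V|^2.\tag{9}$$

All constants below are independent of $\epsilon$.

Let $x^\epsilon$ solve (2) with the controller $k_\epsilon$ and the random disturbance (4). Put $\xi_t=(t,x^\epsilon(t))$, $V_t=\dot\xi_t$ and $U_t=k_\epsilon(\xi_t)$. Then $|V_t|\le C(1+|d(t)|)$. The functions $f(\xi_t)$ and $g(\xi_t)$ are absolutely continuous, with derivatives bounded by $C|V_t|$. Consequently

$$dV_t=b_t\,dt+\big(0,\;\sigma g(\xi_t)\,dW_t\big),\qquad |b_t|\le C(1+|d(t)|)^2+C|\dot U_t|.$$

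The process $p_\epsilon(\xi_t)$ is $C^1$ in $t$. By (9) and integration by parts,

$$\int_0^T|\dot U_t|^2dt\le\big[p_\epsilon(\xi_t)\cdot V_t\big]_0^T-\int_0^Tp_\epsilon(\xi_t)\cdot dV_t+C\int_0^T|V_t|^2dt.$$

The martingale term has a bounded integrand, so its mean is zero. Since $|p_\epsilon|\le\sup|p|$,

$$\mathbb E\int_0^T|\dot U_t|^2dt\le C+C\,\mathbb E\int_0^T|\dot U_t|\,dt.$$

The left side is finite for each $\epsilon$. It is therefore bounded uniformly in $\epsilon$.

The total input $v^\epsilon=d+U$ satisfies $x^\epsilon=X[v^\epsilon]$, and $U_0$ is deterministic. Condition on $w_0$ and use the chain rule for entropy to obtain

$$\mathrm H\big(\operatorname{law}(v^\epsilon)\,|\,\gamma\big)\le\frac1{2\sigma^2}\Big(|U_0|^2+\mathbb E\int_0^T|\dot U_t|^2dt\Big)\le C.\tag{10}$$

Along a subsequence, the laws of $(d,v^\epsilon)$ converge to a measure $\pi$. Its first marginal is $\gamma$. By (10), its second marginal is absolutely continuous with respect to $\gamma$, so $v\in\mathcal G$ holds $\pi$-almost surely.

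The bounded continuous function

$$\min\{1,\ \|v-d-k(\cdot,X[v])\|_\infty\}$$

is at most $\|k_\epsilon-k\|_\infty$ at $(d,v^\epsilon)$. It therefore vanishes $\pi$-almost surely, which means that $X[v]$ solves (2). The pairs with both properties contain a countable union of compact sets of full $\pi$-measure. Its projection onto $d$ has full $\gamma$-measure. ∎

### C. The Main Theorem

*Theorem 1:* [Main Theorem] Assume H1–H3, and fix $T,\sigma>0$.

a) For Lebesgue-almost every $x_0$ with $(0,x_0)\in\Omega$, the closed loop (2) is well-posed at $(x_0,d)$ for $\gamma$-almost every $d$.

b) For every $x_0$ with $(0,x_0)\in\Omega$, the closed loop (3) is well-posed at $(x_0,d)$ for $\gamma$-almost every $d$.

*Proof:* We first treat (2) under the global assumptions of Section IV-B, and localize at the end.

By Proposition 2, $L$ is finite almost everywhere. By the theorems of Stepanov and Rademacher, $k,f,g$ are differentiable outside a Borel null set. Define $\Lambda=\infty$ on this set and $\Lambda=L$ elsewhere. Then $\Lambda$ also satisfies (7). Put

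$$\mathcal G(x_0)=\Big\{v:\ \int_0^T\Lambda\big(t,X[v](t)\big)\,dt<\infty\Big\}.$$

*Step 1: open-loop trajectories.* For fixed $v$, the maps $x_0\mapsto X[v](t)$ are bi-Lipschitz, uniformly in $t$. A change of variables shows that the integral defining $\mathcal G(x_0)$ is locally integrable in $x_0$. By Fubini's theorem, $\gamma(\mathcal G(x_0))=1$ for almost every $x_0$.

When $f=0$ and $g=I$, this holds for every $x_0$. Indeed, under $\gamma$ the vector $X[v](t)$ is Gaussian with mean $x_0$ and covariance $\sigma^2(t^2+t^3/3)I$. For $t\in[s/2,s]$ and $s\le T$, its density is at most $Cs^{-m}\exp(-c|x-x_0|^2/s^2)$. Cover $[s/2,s]\times\mathbb R^m$ by cubes of side $s$ and apply (7) to get

$$\mathbb E\int_{s/2}^s\Lambda\big(t,X[v](t)\big)\,dt\le C(s+s^{1/2}).$$

These bounds are summable over $s=2^{-i}T$.

*Step 2: closed-loop trajectories.* Fix $x_0$ with $\gamma(\mathcal G(x_0))=1$. For almost every $d$, Proposition 3 gives a solution $x$ along which

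$$\ell(t)=C\big(1+\|d\|_\infty+\Lambda(t,x(t))\big)$$

is integrable. Every $y$ as in W2 satisfies

$$|\dot y-\dot x|\le\ell(t)\big(|y-x|+|e(t)|\big)+|\rho(t)|.$$

This inequality uses $L$ only along $x$, so nothing is required of $y$. Gronwall's inequality proves W2 and uniqueness.

A sample-and-hold solution has bounded speed. With $t_i$ the latest sampling time, it corresponds to $e(t)=(t_i-t,\ y(t_i)-y(t))=O(h)$. This proves W3.

For W4, note that $D_xF(t,x(t))$ exists and is bounded by $\ell(t)$ for almost every $t$. By W2, the quantity

$$|\zeta|^{-1}\big|F(t,y)-F(t,x)-D_xF(t,x)(y-x)\big|$$

is bounded by $C\ell(t)$. For almost every $t$ it tends to zero with $\zeta$, uniformly over the solutions $y$. Dominated convergence and Gronwall's inequality prove W4.

*Step 3: localization.* Exhaust $\Omega$ by increasing, relatively compact open sets $\Omega_i$. Choose Lipschitz functions $\chi_i$ with compact support in $\Omega$ and equal to one on $\Omega_i$.

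For a), apply Steps 1 and 2 to $\chi_if$, $\chi_ig$ and $\chi_ik$. For b), apply them with zero drift, identity input matrix and controller $\chi_i(f+gk)$. In this second case, evaluating $f$ and $g$ at $(t,y)+e$ instead of $(t,y)$ changes $\rho$ only by $O(\|e\|_\infty)$. Proposition 1 shows that both controllers are dominated. Discard the countably many exceptional null sets.

Peano's theorem gives a maximal solution of the original equation, with the continuation property in W1. Every compact piece of any solution lies in some $\Omega_i$, where it solves the cut-off equation. Uniqueness follows. For small $\delta$, the Gronwall estimate keeps the perturbed trajectories and their evaluation points inside $\Omega_i$. Hence W2–W4 pass to the original equation. ∎

## V. CASE STUDY: UNBOUNDED MULTIPLIERS

The bound in H2 cannot be dropped. Consider the program of [17, Section VI] that minimizes $\frac12u^2-u$ subject to $xu\le0$. Its minimizer is $1$ for $x\le0$ and $0$ for $x>0$. For $x>0$, the multiplier is $1/x$.

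Take the plant $\dot x=u-\frac12+d$ with $\|d\|_\infty<\frac14$, an event of positive probability. While $x\ne0$, the quantity $|x|$ decreases at rate at least $\frac14$. A solution with $|x_0|<T/4$ must therefore reach zero before time $T$ and remain there. But the velocity at zero is $\frac12+d\neq0$. No absolutely continuous solution exists on $[0,T]$, and W1 fails.

## VI. CASE STUDY: NON-UNIQUENESS UNDER SMOOTH DISTURBANCES

*Theorem 2:* [Persistent Non-Uniqueness] For each integer $r\ge2$ there exist an integer $N$, numbers $T,\delta>0$, and the following system.

- The controller minimizes $\frac12|u|^2$ subject to four affine inequalities. Their coefficients are $C^r$ in $(t,x)$, and Slater's condition holds everywhere.
- The plant has $f(t,x)=A(t)x$ with $A$ polynomial, and $g$ is constant with full row rank.

For this system, (2) has uncountably many solutions on $[0,T]$ whenever $|x_0|\le\delta$ and $\|d\|_{C^N}\le\delta$. For $r=2$, one can take $m=8$ and $N=6$.

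This system satisfies H1–H3. Since $g$ has full row rank, the conclusion also holds for (3), after reducing $\delta$. Thus Theorem 1 fails for every disturbance law that gives positive probability to the small balls of $C^N$ around zero.

The construction makes the program cancel the leading Taylor coefficients of the unknown disturbance at one instant. The gains grow toward that instant, as in prescribed-time control [20]. The coefficients are isolated by kernels with prescribed moments, as in the method of modulating functions [19]. The difficulty is that the program supplies a high gain only inside a thin layer. We therefore amplify each measurement inside the layer before using it.

*Proof:* Choose $j\ge2$ with $2j-2\ge r$. Put $\ell=2j-1$, $N=2\ell$ and $m=4j$. Identify the state with $x=(z,c_0,\dots,c_{\ell-1})\in\mathbb C^{\ell+1}$. We shift the horizon to $[-t_0,t_0]$, with $t_0\le1$ to be chosen.

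*Step 1: a program that realizes a given gain.* Let $K(t)=(K_z,K_0,\dots,K_{\ell-1})\in\mathbb C^{\ell+1}$ be defined for $t\ne0$, with $t^{2j}|K|^2\le\frac12$. Write $z=z_1+\mathrm iz_2$, and regard $K^1=K$ and $K^2=\mathrm iK$ as vectors in $\mathbb R^m$. For $\alpha=1,2$, set

$$Y^\alpha(t)=\Big(t^{2j}K^\alpha(t),\ t^j\sqrt{1-t^{2j}|K(t)|^2}\Big)\in\mathbb R^{m+1},\qquad Y^\alpha(0)=0.$$

Then $|Y^\alpha|^2=t^{2j}$. The decision variable is $u=(w^1,s^1,w^2,s^2)$, with $w^\alpha\in\mathbb R^{m+1}$ and $s^\alpha\in\mathbb R$. The program, which consists of two blocks modeled on Robinson's example, is

$$
\begin{cases}\operatorname{argmin} & \frac12|u|^2\\ \text{subject to} & s^\alpha\ge1\pm\big(z_\alpha-Y^\alpha(t)\cdot w^\alpha\big),\quad\alpha=1,2.\end{cases}\tag{11}
$$

Large values of $s^\alpha$ are strictly feasible. In the layer $|z|\le t^{2j}$, $t\neq0$, the KKT conditions hold with

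$$s^\alpha=1,\qquad w^\alpha=t^{-2j}z_\alpha Y^\alpha,\qquad\lambda^\alpha_\pm=\tfrac12(1\pm t^{-2j}z_\alpha).$$

Let $gu$ consist of the first $m$ entries of $w^1+w^2$. Then $gk=K(t)z$ in the layer.

Take the drift to be $\sum_{i<\ell}t^ic_i$ in the equation for $z$ and zero in the others. Write $gd=(d_z,d_0,\dots,d_{\ell-1})$ and $\beta=\|d\|_{C^N}$. Taylor's theorem gives

$$d_z(t)+\sum_{i<\ell}t^i\int_0^td_i=\sum_{i<N}D_it^i+R(t),\qquad|D_i|\le C\beta,\quad|R(t)|\le C\beta|t|^N.$$

In the variables $a_i=c_i-\int_0^td_i+D_i$, the closed loop in the layer is

$$\dot z=K_zz+E,\qquad\dot a_i=K_iz,\qquad E=\sum_{i<\ell}a_it^i+\sum_{\ell\le i<N}D_it^i+R.\tag{12}$$

We will choose $K$, independently of $x_0$ and $d$, so that small solutions of this linear system stay in the layer.

*Step 2: kernels.* Divide $[-2,-1]$ into three equal consecutive intervals $I_1,I_2,I_3$. Choose $[\tau_-,\tau_+]$ inside the interior of $I_1$. Let

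$$b(\tau)=\exp\Big(-\frac1{(\tau-\tau_-)(\tau_+-\tau)}\Big)$$

between these points, and let $b=0$ elsewhere. For each $i<\ell$, there is a smooth, nowhere zero function $\omega_i:I_1\to\mathbb C$, equal to one near both ends, such that

$$\int b\,\omega_i\,\tau^l\,d\tau=\begin{cases}1,&l=i,\\0,&l\ne i,\end{cases}\qquad0\le l<N.\tag{13}$$

To construct it, let $P$ be the real polynomial of degree less than $N$ with these moments. Let $Q$ be the orthogonal polynomial of degree $N$ for the weight $b$. Then $P+\mathrm iQ$ satisfies (13).

The zeros $\tau_1,\dots,\tau_N$ of $Q$ are simple and negative. Let $\Pi_l$ be the Lagrange basis polynomial of the node $\tau_l$. The integral $\int bP\Pi_l$ is the coefficient of $\tau^i$ in $\Pi_l$. This coefficient is nonzero because the nodes have one sign. By Gauss quadrature, the same integral is a multiple of $P(\tau_l)$. Thus $P+\mathrm iQ$ has no real zeros. Cutting off a smooth logarithm of it outside $[\tau_-,\tau_+]$ gives $\omega_i$.

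*Step 3: one block of time.* Let $t_0=2^{1-q_0}$. For $q\ge q_0$, block $q$ is given by $t=h\tau$, where $h=2^{-q}$ and $\tau\in[-2,-1]$. On this block put

$$\epsilon=h^\ell,\qquad Z=h^{-\ell-1}z,\qquad A_i=h^{i-2\ell}a_i,$$

$$K_z=\Gamma(\tau)/h,\qquad K_i=h^{\ell-2-i}\,\Gamma_i(\tau).$$

With primes denoting $d/d\tau$, equation (12) becomes $Z'=\Gamma Z+S$ and $A_i'=\Gamma_iZ$, where

$$S=\epsilon\sum_{i<\ell}A_i\tau^i+\sum_{\ell\le i<N}h^{i-\ell}D_i\tau^i+O(\epsilon\beta).\tag{14}$$

In particular, $|S|\le C(\epsilon|A|+\beta)$. Let $Z_q$ and $M_q$ be the values of $Z$ and $|Z|+|A|$ at the start of the block. The block corrects the coefficient with index $i=q\bmod\ell$ in three phases. Gains that are not mentioned are zero. Constants in this step depend only on $j$ and the fixed kernels.

*Measurement on $I_1$.* Take $\eta=(\epsilon+b)\omega_i$ and $\Gamma=-\eta'/\eta$. Then $A$ is constant, $(\eta Z)'=\eta S$, and $\eta=\epsilon$ at both ends of $I_1$. By (13) and (14),

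$$\int_{I_1}b\,\omega_iS=\epsilon A_i+O(\epsilon\beta).$$

At the end of $I_1$, we therefore have

$$Z=A_i+O\big(|Z_q|+\epsilon M_q+\beta\big).\tag{15}$$

We also need a bound during the phase. While $b$ increases, $|\int_{-2}^\tau b\omega_iS|\le Cb(\tau)\sup|S|$. While $b$ decreases, the same bound holds for the integral over the rest of $I_1$, and the full integral is $O(\epsilon(M_q+\beta))$. Since $|\eta|\ge c(\epsilon+b)$, it follows that $|Z|\le C(M_q+\beta)$ throughout $I_1$.

*Correction on $I_2$.* Let $-\Gamma_i$ be a fixed smooth nonnegative bump with integral one, supported inside $I_2$. Gronwall's inequality gives $|Z|+|A|\le C(M_q+\beta)$. Thus $Z$ changes by $O(\epsilon M_q+\beta)$ during this phase. By (15), the new value of $A_i$ satisfies

$$|A_i|\le C\big(|Z_q|+\epsilon M_q+\beta\big).\tag{16}$$

*Damping on $I_3$.* Let $-\Gamma$ be $\kappa>0$ times a fixed bump of the same kind, supported inside $I_3$. Then $|Z|\le C(M_q+\beta)$ throughout the phase. At its end,

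$$|Z|\le C\big((e^{-\kappa}+\epsilon)M_q+\beta\big).\tag{17}$$

*Step 4: iteration.* Passing to the units of the next block multiplies $Z$ and each $A_i$ by at most $4^\ell$. Put $\theta=e^{-\kappa}+2^{-\ell q_0}$. By Step 3,

$$M_{q+1}\le C(M_q+\beta),\qquad|Z_{q+1}|\le C(\theta M_q+\beta).$$

Every index $i$ is corrected in one of the blocks $q+1,\dots,q+\ell$. Hence (16) and (17) give

$$M_{q+\ell+1}\le C_1(\theta M_q+\beta),$$

with $C_1$ independent of $q$, $q_0$ and $\kappa$. Fix $\kappa$ large, and then take $q_0$ large, so that $C_1\theta\le\frac12$. It follows that $\sup_qM_q\le C(M_{q_0}+\beta)$. Since $\ell+1=2j$, we obtain for $-t_0\le t<0$

$$|z(t)|\le C_2(|x_0|+\beta)\,t^{2j},\qquad a_i(t)\to0\ \text{ as }t\to0^-,\tag{18}$$

where $C_2$ depends on $q_0$.

*Step 5: smoothness of the program.* For $t>0$, set $K_z=(2j+1)/t$ and $K_i=0$. Set $K=0$ for $t<-t_0$. The gain vanishes near the ends of each phase, so it is smooth away from zero.

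For each $l$ and each $\vartheta\in(0,1)$, we have $|b^{(l)}|\le Cb^{1-\vartheta}$. Hence $|b^{(l)}|/(\epsilon+b)\le C\epsilon^{-\vartheta}$. Every derivative of $\Gamma$ is consequently bounded by an arbitrarily small negative power of $\epsilon$. Also $h^{\ell-2-i}\le1/h$. Therefore

$$|K^{(l)}(t)|\le C_l|t|^{-3/2-l},$$

with $C_l$ independent of $q_0$. Increasing $q_0$ ensures $t^{2j}|K|^2\le\frac12$ for $0<|t|<2t_0$.

The $l$-th derivative of $t^{2j}K$ is $O(|t|^{2j-3/2-l})$. That of $t^j\big(\sqrt{1-t^{2j}|K|^2}-1\big)$ is $O(|t|^{3j-3-l})$. Both tend to zero as $t\to0$ when $l\le2j-2$. So $Y^\alpha$ is $C^{2j-2}$, and (11) has the required smoothness on $\Omega=(-2t_0,2t_0)\times\mathbb R^m$.

*Step 6: branching.* For $\delta$ small, (18) keeps the solution of (12) in the layer. It therefore solves (2) on $[-t_0,0)$ and tends to $z=0$, $a=0$.

For $t>0$, set $a=0$, so that $|E(t)|\le C\beta t^{2j-1}$. For each $\zeta\in\mathbb C$ with $|\zeta|\le\frac12$, the function

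$$z(t)=t^{2j+1}\Big(\zeta-\int_t^{t_0}\tau^{-2j-1}E(\tau)\,d\tau\Big)$$

solves (12). It satisfies $|z(t)|\le(\frac12+C\beta)t^{2j}$, so it stays in the layer when $\delta$ is small.

Joining the two pieces gives a continuous path that solves (2) for $t\ne0$. The vector field is continuous by Proposition 1, so the path is a $C^1$ solution on $[-t_0,t_0]$. Finally, $z(t_0)=\zeta t_0^{2j+1}$, so different values of $\zeta$ give different solutions. ∎

## VII. CONCLUSION

For strongly convex programs with $C^{1,1}$ data and locally bounded multipliers, the main consequences of Lipschitz continuity hold almost surely under Brownian disturbances. They hold from almost every initial state for input disturbances, and from every initial state for additive ones. The multiplier bound cannot be dropped, and smooth disturbances do not suffice.

Three questions remain open. We have not located the threshold between Brownian and $C^N$ disturbances. The example of Theorem 2 is time-varying and only finitely smooth, and we do not know whether analytic data allow the same behavior. Finally, we do not know whether exceptional initial states can actually occur in Theorem 1a.

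## REFERENCES

[1] D. R. Agrawal, H. Lee, and D. Panagou, "Reformulations of quadratic programs for Lipschitz continuity," arXiv:2508.18530, 2025.

[2] G. Alberti and L. Ambrosio, "A geometrical approach to monotone functions in $\mathbb R^n$," *Math. Z.*, vol. 230, 1999.

[3] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*. Springer, 2000.

[4] R. Catellier and M. Gubinelli, "Averaging along irregular curves and regularisation of ODEs," *Stochastic Process. Appl.*, vol. 126, 2016.

[5] N. Champagnat and P.-E. Jabin, "Strong solutions to stochastic differential equations with rough coefficients," *Ann. Probab.*, vol. 46, 2018.

[6] P.-E. Chaudru de Raynal, "Strong existence and uniqueness for degenerate SDE with Hölder drift," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 53, 2017.

[7] G. Crippa and C. De Lellis, "Estimates and regularity results for the DiPerna–Lions flow," *J. Reine Angew. Math.*, vol. 616, 2008.

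[8] A. M. Davie, "Uniqueness of solutions of stochastic differential equations," *Int. Math. Res. Not.*, 2007.

[9] R. J. DiPerna and P.-L. Lions, "Ordinary differential equations, transport theory and Sobolev spaces," *Invent. Math.*, vol. 98, 1989.

[10] A. V. Fiacco, "Sensitivity analysis for nonlinear programming using penalty methods," *Math. Programming*, vol. 10, 1976.

[11] L. Galeati and M. Gubinelli, "Noiseless regularisation by noise," *Rev. Mat. Iberoam.*, vol. 38, 2022.

[12] M. Gerencsér, "Regularisation by regular noise," *Stoch. Partial Differ. Equ. Anal. Comput.*, vol. 11, 2023.

[13] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 49, 2013.

[14] J. Liu, "Sensitivity analysis in nonlinear programs and variational inequalities via continuous selections," *SIAM J. Control Optim.*, vol. 33, 1995.

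[15] P. Mestres, A. Allibhoy, and J. Cortés, "Regularity properties of optimization-based controllers," *Eur. J. Control*, art. 101098, 2025.

[16] B. Morris, M. J. Powell, and A. D. Ames, "Sufficient conditions for the Lipschitz continuity of QP-based multi-objective control of humanoid robots," in *IEEE Conf. Decision and Control*, 2013.

[17] B. J. Morris, M. J. Powell, and A. D. Ames, "Continuity and smoothness properties of nonlinear optimization-based feedback controllers," in *IEEE Conf. Decision and Control*, 2015.

[18] S. M. Robinson, "Generalized equations and their solutions, Part II: Applications to nonlinear programming," *Math. Programming Study*, vol. 19, 1982.

[19] M. Shinbrot, "On the analysis of linear and nonlinear systems," *Trans. ASME*, vol. 79, 1957.

[20] Y. Song, Y. Wang, J. Holloway, and M. Krstic, "Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time," *Automatica*, vol. 83, 2017.

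[21] N. D. Yen, "Hölder continuity of solutions to a parametric variational inequality," *Appl. Math. Optim.*, vol. 31, 1995.
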